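\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,url,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\done}{\hspace*{\fill}$\blacksquare$\par\medskip}

\title{\LARGE \bf The Worst-Case Filter Order for Exact Distributed Average Tracking by Smooth or Sampled Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many states an agent needs in the worst case to track a network average with zero asymptotic error.
The references have a fixed dimension and come from a known smooth, possibly nonlinear, system on the compact support of an invariant probability measure. The graph is fixed and known.
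An algorithm may switch among finitely many smooth local laws, either at a bounded rate in continuous time or at sampling instants.
Let $q\le\infty$ be the least order of a linear time-invariant model of the references.
Over undirected graphs of diameter at most $D$ whose balls of radius $k$ contain at least $g(k)$ agents (or all of them), where $g(k)/k$ is nondecreasing, the answer is the number of iterations of $k\mapsto 2g(k)$ needed to reach $Q=\min\{q,D\}$.
This is $\log Q$ for arbitrary graphs, $\log\log Q$ for polynomial growth of degree at least two, and $\log^*Q$ for exponential growth.
Hence a bounded order serves all networks if and only if the references have a linear model.
When they do, and there are at least $q$ agents, a linear filter with $O(\log q)$ states per agent suffices, so no agent has to hold a copy of the model.
\end{abstract}

\section{INTRODUCTION}

In distributed average tracking, each of $n$ agents observes one reference signal and must follow the mean of all $n$ signals while talking only to its neighbors.
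The usual solution gives each agent a local filter that estimates the mean.
The tutorial \cite{kia} asks that such an algorithm be both correct and scalable, the latter meaning that the resources of an agent do not grow with the network.
We study when exact tracking is compatible with a bounded number of states.

Linear filters are exact for references with a known linear model.
The estimator of \cite{bai} places that model in every agent, so a model of order $q$ costs at least $q$ states per agent.
For the related problem of linear output synchronization, a common internal model in every agent is necessary \cite{wieland}.
The cost of such replication motivates the recent order-adaptive controller of \cite{chen26}.

Non-smooth filters need no model.
The signum filter of \cite{chen12} has one state per component and is exact for references with bounded derivatives. Higher-order versions are analyzed in \cite{edcho,aldana26}.
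Ghapani, Rahili and Ren \cite{source} posed the problem for second-order agents and references with Lipschitz nonlinear dynamics, and proposed a signum filter with state-dependent gains.
Zhao and Liu \cite{zhao} proposed adaptive and continuous variants, the latter with a boundary layer that shrinks to zero.
All of these designs rely on ideal sliding or on gains that grow without bound.

Two questions remain. Can a smooth or sampled filter of fixed size be exact for nonlinear references, if their dynamics are known? For linear references, must every agent hold the model?
Counting dimensions settles neither, since the total dimension of the filters and that of the reference generators both grow linearly with $n$.

Both questions are answered here, for known smooth generators on the compact support of an invariant probability measure and for fixed known graphs.
Let $Q$ be the smaller of the linear model order $q$ and a bound $D$ on the diameter.
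For references of fixed dimension and $Q\to\infty$, Theorem~\ref{main} gives the following orders for the best algorithm on the worst undirected graph of each class.
\begin{center}
\begin{tabular}{l|l}
Guaranteed size of a ball of radius $k$ & States per agent\\ \hline
$k$ (all connected graphs) & $\Theta(\log Q)$, attained on rings\\
$k^\alpha$, for a fixed integer $\alpha\ge2$ & $\Theta(\log\log Q)$\\
$2^k$ & $\Theta(\log^* Q)$
\end{tabular}
\end{center}
The pendulum, an example named in \cite{source}, has $q=\infty$. For it, no smooth filter of fixed size is exact on all rings, and neither is any sampled signum filter of fixed size.
For linear references with $q\le n$, the $q$ states of \cite{bai} can be reduced to $O(\log q)$, at the price of a design that depends on the graph.
The lower bound rests on an alternative that holds at each scale: a region must either store advance information about the average or import it through its boundary. Both costs add up over the scales.

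Several ingredients have precedents.
Realizations that respect a graph are studied in \cite{lessard}, and feedforward compensation of the network lag is used in \cite{vanscoy}.
Equalizing lags along a hierarchy of nets comes from zero-skew clock trees \cite{charikar}.
Passing to limit trajectories is standard in output regulation \cite{byrnes}.
The storage estimate uses the sliding-window subset inequality \cite{jiang} and resembles the harmonic bound for broadcasting \cite{sudan}. The import estimate is modeled on directed information \cite{massey}.
We know of no earlier lower bound on the order of nonlinear average tracking filters that grows with the network.

{\it Notations:} Smooth means $C^\infty$, and $\log^*$ is the iterated logarithm.
The set of agents within distance $k$ of agent $i$ is $B(i,k)$.
For finite sets of vectors, $\dim(A\mid C)=\dim\spn(A\cup C)-\dim\spn C$.
This quantity is submodular in $A$, is nonincreasing in $C$, and satisfies the chain rule $\dim(A,A'\mid C)=\dim(A\mid C)+\dim(A'\mid A,C)$. In particular,
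\begin{equation}\label{sym}
\dim(A\mid C)-\dim(A\mid A',C)=\dim(A'\mid C)-\dim(A'\mid A,C).
\end{equation}

\section{Problem Statement}

The agents and their references obey
\begin{align}
\dot x_i&=v_i, & \dot v_i&=f(x_i,v_i)+u_i, \label{agent}\\
\dot w_i&=F(w_i), & r_i&=h(w_i),\qquad i=1,\ldots,n, \label{ref}
\end{align}
where $x_i,v_i,u_i,r_i\in\re^{\mathfrak p}$. The average is $y=\frac1n\sum_i r_i$.
The time-invariant case of \cite{source} has $w_i=(r_i,\dot r_i)$ and $\ddot r_i=f(r_i,\dot r_i)$.

\begin{assumption}\label{as}
The maps $f,F,h$ are smooth and known, and $F$ has a complete flow $\varphi_t$.
Each $w_i(0)$ is an arbitrary point of a compact set $K$, which is the support of a probability measure $\mu$ invariant under the flow.
\end{assumption}

The agents communicate over a fixed connected undirected graph with node set $V$, which is known at design time.
A \emph{growth profile} is a map $g$ from the positive integers to themselves such that $g(k)/k$ is nondecreasing.
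The graph \emph{has growth $g$} if $|B(i,k)|\ge\min\{g(k),n\}$ for all $i$ and $k\ge1$. Every connected graph has growth $g(k)=k$. Define
\begin{equation}\label{iter}
\rho_0=1,\qquad \rho_{j+1}=2g(\rho_j),\qquad g^*(Q)=\min\{j\ge0:\rho_j\ge Q\}.
\end{equation}

An \emph{algorithm} gives agent $i$ a state $\xi_i\in\re^{m_i}$ that includes $x_i$, and a finite list of smooth maps $\Phi_{i,\nu}$ of $(\xi_j,w_j)_{j\in B(i,1)}$. Its \emph{order} is $m=\max_i m_i$. We treat two settings.
\begin{itemize}
\item In \emph{continuous time}, $\xi_i$ consists of $x_i$, $v_i$ and the filter state, and $\dot\xi_i=\Phi_{i,\nu_i(t)}$ incorporates \eqref{agent}. Each $\nu_i$ is piecewise constant, with a bounded number of switches per unit time. The bound may depend on the solution.
\item In \emph{sampled time} with period $\delta>0$, $\xi_i(t+\delta)=\Phi_{i,\nu_i(t)}$, where the arguments are taken at $t\in\{0,\delta,2\delta,\ldots\}$. The $\nu_i$ are arbitrary. Here $x_i$ is treated as an estimate whose update can be designed freely, so the lower bounds also cover sampled control of physical agents.
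\end{itemize}
In both settings, information can be relayed only through a state. Sampled laws built from smooth maps, signum functions, absolute values and saturations are included.

An algorithm is \emph{exact} if, for every $w(0)\in K^n$, some initial state and some switching signals produce a bounded solution with
\begin{equation}\label{goal}
\lim_{t\to\infty}\|x_i(t)-y(t)\|=0,\qquad i=1,\ldots,n.
\end{equation}
This definition is weak on purpose: the lower bounds hold even if initialization and switching are chosen with knowledge of all references. The algorithms constructed below do not switch and work from every initial state.

Let $\sigma=1+d/dt$ in continuous time, and $(\sigma r)(t)=r(t+\delta)$ in sampled time.
The \emph{linear model order} $q$ is the least positive integer with the following property. For each of the $\mathfrak p$ components there is a nonzero real polynomial $\chi$ of degree at most $q$ such that $\chi(\sigma)$ annihilates that component of $t\mapsto h(\varphi_t w)$, for all $w\in K$. If there is no such integer, $q=\infty$.

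\begin{remark}\label{pend}
The pendulum $\ddot r=-\sin r$ on $K=\{|r|\le\pi/2,\ \dot r^2\le2\cos r\}$ satisfies Assumption~\ref{as} with normalized area as $\mu$, and it has $q=\infty$ in both settings.
Indeed, if $\chi(\sigma)$ annihilates a nonconstant signal of period $P$, then $\chi$ vanishes at $1+\mathrm i\omega$, or at $e^{\mathrm i\omega\delta}$ in sampled time, for some nonzero $\omega\in(2\pi/P)\mathbb Z$. A given $\chi$ thus allows only countably many periods, whereas the periods of the pendulum fill an interval.
\end{remark}

\subsection{Main Result}

\begin{theorem}\label{main}
Let Assumption~\ref{as} hold, let $g$ be a growth profile, let $D$ be a positive integer, and put $\kappa=g^*(\min\{q,D\})$. The following hold in continuous time and in sampled time.
\begin{enumerate}
\item[(a)] Every graph of growth $g$ and diameter at most $D$ admits an exact algorithm without switching, of order at most $\mathfrak p(16\kappa+34)$. The errors $x_i-y$, and in continuous time also $v_i-\dot y$, decay exponentially from every initial state. If $q\le n$, the filter is linear and time invariant, and its only external input at agent $i$ is $r_i$.
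\item[(b)] On the ring of $n$ agents, every exact algorithm has order at least $\frac12\ln\min\{q,n\}-1$.
\item[(c)] There is a graph of growth $g$ and diameter at most $D$ on which every exact algorithm has order at least $\kappa/120-2$.
\end{enumerate}
\end{theorem}

Since $g^*(Q)$ is finite for finite $Q$ and tends to infinity with $Q$, parts (a) and (c) give the following.

\begin{corollary}
Under Assumption~\ref{as}, and for any growth profile $g$, exact algorithms of uniformly bounded order exist on all graphs of growth $g$ if and only if $q<\infty$.
\end{corollary}

The filter in (a) is built from \emph{registers}. A register with pole $\lambda\in[0,1/2]$ is a scalar state $z$ such that $(\sigma-\lambda)z$ is a linear combination of a local input and of previously created registers of the same agent or its neighbors. The pole is $0$ unless stated otherwise.
A network of registers has a triangular state matrix and is exponentially stable in both settings.
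Its transfer functions lie in the ring $\mathcal R$ of real rational functions of $\sigma$ whose finite poles are in $[0,1/2]$.
This ring acts on signals on $\re$ that are bounded together with each of their derivatives, because $\sigma-\lambda$ is invertible on them. The references are such signals.
Each register converges exponentially to the signal given by its transfer functions, and we say that it \emph{carries} that signal. Put
\[
\lambda_l=\frac1{l+1},\qquad d_l(\sigma)=\prod_{k=1}^l(\sigma-\lambda_k),\qquad d_0=1.
\]

The first lemma shows that a connected group of agents, whatever its shape, can act as one filter of order proportional to its size.

\begin{lemma}\label{pool}
Let $U\subseteq V$ induce a connected subgraph, and let $z$ be a register of $c\in U$. Let $p,d$ be real polynomials with $\deg p\le\deg d\le4|U|$, where the roots of $d$ are simple and lie in $(0,1/2]$.
With at most seven new registers per agent of $U$, agent $c$ obtains a register whose transfer function from $z$ is $p/(\sigma d)$.
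\end{lemma}

\emph{Proof}:
Take a spanning tree of $U$ rooted at $c$, with depths $l_i$.
Distribute the roots of $d$ among the agents, at most four each. Let $\Lambda_i$ consist of $0$ and the roots given to $i$.
Set $z_c=z$ and create the registers
\[
\sigma z_i=z_{\mathrm{parent}(i)}\ \ (i\ne c),\qquad
(\sigma-\lambda)z_{i,\lambda}=z_i\ \ (\lambda\in\Lambda_i),
\]
\[
\sigma z_i'=\sum_{j\text{ child of }i}z_j'+\gamma_iz_i+\sum_{\lambda\in\Lambda_i}\gamma_{i,\lambda}z_{i,\lambda},
\]
with free real coefficients $\gamma$. The transfer function from $z$ to $z_c'$ is $\sigma^{-1}$ times
\[
\sum_{i\in U}\sigma^{-2l_i}\Big(\gamma_i+\sum_{\lambda\in\Lambda_i}\frac{\gamma_{i,\lambda}}{\sigma-\lambda}\Big).
\]
These sums form a linear space that contains $\sigma^{-l}$ for $0\le l\le2\max_i l_i+1$.
For $\lambda\neq0$, the function $\sigma^{-2l_i}/(\sigma-\lambda)$ differs from $\lambda^{-2l_i}/(\sigma-\lambda)$ by a combination of these powers.
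The space therefore contains $1/(\sigma-\lambda)$ for every root of $d$. By partial fractions it contains $p/d$.
\done

The second lemma reduces an arbitrary exact algorithm to linear algebra. Below, $X_U^{\ell}$ denotes the union of $X_i^\ell$ over $i\in U$, and superscripts such as $\le\ell$ denote unions over the indicated nonnegative indices.

\begin{lemma}\label{lin}
Under Assumption~\ref{as}, consider an exact algorithm of order $m$ and an integer $1\le H\le\min\{q-1,n\}$.
For integers $s,\ell\ge0$ with $s+\ell<H$, there are vectors $Y^\ell(s)$ and sets $X_i^\ell(s)$ of at most $\bar m=m+1$ vectors with the following properties, whenever the indices are in range. The argument $s$ is suppressed.
\begin{enumerate}
\item[(P1)] For each $s$ the vectors $Y^\ell$ are linearly independent, and $Y^\ell\in X_i^\ell$ for every $i$.
\item[(P2)] $X_i^{\ell+1}\subseteq\spn X^{\le\ell}_{B(i,1)}$.
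\item[(P3)] For $U\subseteq V$, $\ell\ge1$ and $k\ge0$, the numbers
\[
R_s(U,\ell,k)=\dim\big(X_U^\ell\mid X_U^{<\ell},Y^{<\ell+k}\big)
\]
satisfy $R_s(U,\ell+1,k)\le R_{s+1}(U,\ell,k)$.
\end{enumerate}
\end{lemma}

\emph{Proof}:
Fix a component of the references that has no annihilating polynomial of degree at most $H$. In this proof, $r_i,x_i,y$ denote that component.

\emph{Choice of references.}
The numbers $(\sigma^\ell\dot r)(0)$, $0\le\ell<H$, are linearly independent as functions of $w(0)\in K$.
Otherwise, by invariance of $K$, some nonzero polynomial $a$ of degree less than $H$ would make $a(\sigma)r$ constant for every reference, and $(\sigma-1)a(\sigma)$ would annihilate all references.
Since $n\ge H$, the matrix
\begin{equation}\label{rank}
\big[(\sigma^\ell\dot r_i)(0)\big]_{0\le\ell<H,\ 1\le i\le n}
\end{equation}
has rank $H$ on a nonempty relatively open subset of $K^n$. This subset has positive $\mu^{\otimes n}$ measure.
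By Poincar\'e recurrence, it contains a point $\bar w$ with $\varphi_{t_k}\bar w_i\to\bar w_i$ for all $i$, along a common sequence $t_k\to\infty$. In sampled time we take the $t_k$ to be multiples of $\delta$.

For $\tau\in\re^n$ put $w^\tau=(\varphi_{\tau_i}\bar w_i)_i$. Each $w^\tau$ recurs along the same sequence. The matrix \eqref{rank} has rank $H$ at $w^\tau$ for all $\tau$ in an open neighborhood $\mathcal T$ of $0$.

\emph{Solutions with zero error.}
For each $\tau$, take a bounded solution with $w(0)=w^\tau$ that satisfies \eqref{goal}.
In sampled time, pass to a subsequence along which $\xi(t_k)$ converges and the laws used in the next $H$ steps are the same.
The limit is a solution that starts from the references $w^\tau$ and has $x_i=y$ at the first $H$ samples.

In continuous time, fix an open cube $\mathcal T'$ and $\eta\in(0,1)$ with $\mathcal T'+[0,\eta]\mathbf 1\subseteq\mathcal T$, where $\mathbf 1=(1,\ldots,1)$. Let $\tau\in\mathcal T'$.
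Divide $[t_k,t_k+\eta]$ into a fixed number of equal parts, larger than the number of switches it can contain. One part has no switch in its interior.
Along a subsequence, the position of this part and the laws used on it are the same, and the solutions on it converge by the Arzel\`a--Ascoli theorem.
The limit solves one smooth system with $x_i=y$ on an interval whose length is in $\eta\mathbb Q$. Its references start from $w^{\tau+t'\mathbf 1}$ for some $t'\in\eta\mathbb Q\cap[0,\eta]$.

In either setting there are only countably many choices of laws, lengths and shifts.
We may therefore fix the laws and the horizon so that the following holds.
The errors $x_i(t)-y(t)$ on that horizon are smooth functions of $(\tau,\xi(0))$ on an open set with $\tau\in\mathcal T$, and the projection of their common zero set $Z$ to the $\tau$ coordinates is not Lebesgue null.

\emph{Linearization.}
At a point of $Z$, let $\mathcal V$ be the common kernel of the differentials of all these errors. We claim that at some point $\mathcal V$ projects onto the $\tau$ space $\re^n$.
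Let $Z_e$ be the part of $Z$ where $\mathcal V$ has codimension $e$.
Near a point of $Z_e$, some $e$ of the errors have independent differentials and cut out a smooth manifold that locally contains $Z$. At the nearby points of $Z_e$, the tangent space of this manifold is $\mathcal V$.
Countably many such neighborhoods cover each $Z_e$.
If the claim failed, the projection of $Z$ would consist of critical values of $\tau$ on countably many smooth manifolds. It would then be null by Sard's theorem, a contradiction.

Fix a point as in the claim. Let $X_i(t)$ list the restrictions to $\mathcal V$ of $d\tau_i$ and of the differentials of the coordinates of $\xi_i(t)$. Let
\[
Y(t)=\frac1n\sum_i\dot r_i(t)\,d\tau_i\big|_{\mathcal V},
\]
which is the restriction of the differential of $y(t)$.
By the definition of $\mathcal V$, the entry of $X_i(t)$ that belongs to $x_i$ equals $Y(t)$.
By \eqref{rank} and the claim, the functionals $(\sigma^\ell Y)(0)$, $\ell<H$, are independent.
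Since $dw_j(t)=F(w_j(t))\,d\tau_j$, the variational equation reads
\begin{equation}\label{var}
(\sigma X_i)(t)=\sum_{j\in B(i,1)}A_{ij}(t)X_j(t)
\end{equation}
for some matrices $A_{ij}(t)$.

In sampled time, put $X_i^\ell(s)=X_i((s+\ell)\delta)$ and $Y^\ell(s)=Y((s+\ell)\delta)$.
Then (P1) and (P2) hold. The two sides of (P3) concern the same vectors, and the left side conditions on a larger set.

In continuous time, consider the finitely many functionals in $\sigma^\ell X_i$, $\ell<H$, $i\in V$.
The ranks of all their subfamilies are locally constant on an open dense set of times. Choose such a time $t_*>0$ so small that the $(\sigma^\ell Y)(t_*)$ are still independent.
Put $X_i^\ell(s)=(\sigma^\ell X_i)(t_*)$ and $Y^\ell(s)=(\sigma^\ell Y)(t_*)$ for every $s$.
Then (P1) holds, and (P2) follows from \eqref{var} and the rule $\sigma(aX)=a\,\sigma X+\dot aX$.

For (P3), choose $R_{s+1}(U,\ell,k)$ members of $X_U^\ell$ that span it modulo $X_U^{<\ell},Y^{<\ell+k}$.
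Since ranks are locally constant, the corresponding linear relations persist near $t_*$ with smooth coefficients.
Applying $\sigma$ to them shows that the images of the chosen members span $X_U^{\ell+1}$ modulo $X_U^{\le\ell},Y^{\le\ell+k}$. This is (P3).
\done

Iterating (P2) and using (P1) gives
\begin{equation}\label{cone}
Y^T\in\spn X^{\le T-k}_{B(i,k)},\qquad 0\le k\le T.
\end{equation}

\emph{Proof of Theorem~\ref{main}}:
Steps 1 and 2 prove (a), Step 3 proves (b), and Steps 4--7 prove (c).

\emph{Step 1: A network with the same lag to every agent.}
The components are treated separately, so let $\mathfrak p=1$.
Put $\rho_{-1}=0$. For $-1\le j\le\kappa$, let $\mathcal N_j$ be a maximal set of agents with pairwise distances greater than $2\rho_j$. Thus $\mathcal N_{-1}=V$, and the balls $B(c,\rho_j)$, $c\in\mathcal N_j$, are disjoint.
For $j<\kappa$, let $L_j$ be the largest distance from an agent to $\mathcal N_{j+1}$. By maximality, \eqref{iter} and the growth condition,
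\[
L_j\le\min\{2\rho_{j+1},n\}\le4|B(c,\rho_j)|\qquad\text{for all }c.
\]

Suppose each member of $\mathcal N_{j+1}$ has a designated register.
Every agent at distance $l\ge1$ from $\mathcal N_{j+1}$ creates a register with pole $\lambda_l$. It is fed by the corresponding register of one neighbor at distance $l-1$, which is the designated register if $l=1$. The transfer function so far is $1/d_l$.
Each $c\in\mathcal N_j$, at distance $l\ge0$ say, then applies Lemma~\ref{pool} in $B(c,\rho_j)$ with $p=1$ and $d=d_{L_j}/d_l$, and designates the resulting register.
That register is fed by exactly one designated register of $\mathcal N_{j+1}$, through $1/(\sigma d_{L_j})$, which does not depend on $c$.

Do this for $j=\kappa-1,\ldots,-1$. With at most $8(\kappa+1)$ registers per agent, every agent gets a register $z_i^{\rm out}$. It is fed by one designated register of $\mathcal N_\kappa$ through $1/a$, where $a=\prod_{j=-1}^{\kappa-1}(\sigma d_{L_j})$.

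\emph{Step 2: Supplying the average.}
It suffices to make every $z_i^{\rm out}$ carry $\sigma^2y$. In continuous time, the input
\begin{equation}\label{input}
u_i=-f(x_i,v_i)-x_i-2v_i+z_i^{\rm out}
\end{equation}
then gives $\sigma^2x_i=z_i^{\rm out}$, so $x_i-y$ and $v_i-\dot y$ decay exponentially. In sampled time, two more registers in series produce $x_i$. In both settings all states are bounded.

Suppose first that $q>n$. Then $\rho_\kappa$ is at least the diameter, so $\mathcal N_\kappa$ is a single agent $o$.
For a spanning tree rooted at $o$ with depths $l_i$, and for any polynomial $b$, the registers
\begin{equation}\label{collect}
\sigma z_i=\sum_{j\text{ child of }i}z_j+\frac1n\,\sigma^{l_i+1}b(\sigma)r_i
\end{equation}
make $z_o$ carry $b(\sigma)y$. The last term is a known smooth function of $w_i(t)$, obtained from Lie derivatives of $h$ or from the flow. Take $b=\sigma^2a$ and designate $z_o$. The order is at most $8\kappa+11$.

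Now let $q\le n$. Each ball $B(c,\rho_\kappa)$ has radius at least $q$ or is the whole graph, so it has at least $q$ agents.
Fix an agent $o$ and a polynomial $b$. Feed a scalar input into a register of $o$ and pass it down a spanning tree, so that the transfer function to depth $l$ is $\sigma^{-l-1}$.
Each $c\in\mathcal N_\kappa$, at depth $l$ say, obtains its designated register from Lemma~\ref{pool} in $B(c,\rho_\kappa)$, with
\[
d=d_q,\qquad p\equiv\sigma^{l+2}d_q\,a\,b\pmod\chi,\qquad\deg p<q.
\]
Followed by Step 1, this is a network $\Sigma_b$ with at most $8\kappa+16$ registers per agent. Its transfer function $T_i$ from the input to $z_i^{\rm out}$ lies in $b+\chi\mathcal R$. Hence $T_i$ acts as $b(\sigma)$ on every reference and on $y$.

Transpose the state-space realization of $\Sigma_1$. The result is stable, and it respects the graph because the graph is undirected. It has one input at each agent and its output is a register of $o$.
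With inputs $r_i/n$, that register carries $\frac1n\sum_iT_ir_i=y$.
Feed it into $\Sigma_{\sigma^2}$. The total order is at most $2(8\kappa+16)+2$, which proves (a).

\emph{Step 3: Storage, and the ring.}
Call a graph a \emph{necklace} if it consists of disjoint cliques $U_1,\ldots,U_N$, each with one distinguished hub, and its only other edges join the hubs in a ring. We identify the hub of $U_a$ with $a$ modulo $N$.
For an arc $I$ of consecutive hubs, let $U_I$ be the union of their cliques.

Apply Lemma~\ref{lin} to an exact algorithm on a necklace. For $W\subseteq V$, $1\le b\le N$ and $k\ge-1$, put
\[
E_W(b,k)=\frac1b\,\Ex\dim\big(X^0_{U_I\cap W}\mid Y^{\le k}\big).
\]
Here $I$ is a uniformly placed arc of $b$ hubs, and $s$ is independent of $I$ with any fixed distribution.
Submodularity, applied to two arcs that differ by a unit shift, shows that $bE_W(b,k)$, extended by zero at $b=0$, is concave in $b$. Therefore
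\begin{equation}\label{store}
E_W\text{ is nonincreasing in }b\text{ and }k,\qquad 0\le E_W\le\bar m|W|/N.
\end{equation}

A ring is a necklace with $N=n$. Part (b) is trivial for $q=1$. Otherwise take $H=\min\{q-1,\lceil n/2\rceil\}$ and $s=0$.
For $k<H$ and any arc of $2k+1$ hubs, \eqref{cone} gives $Y^k\in\spn X^0_{U_I}$. By \eqref{sym} and (P1),
\[
E_V(2k+1,k-1)-E_V(2k+1,k)=\frac1{2k+1}.
\]
Summing over $k<H$ and using \eqref{store} gives
\[
m+1\ge\sum_{k<H}\frac1{2k+1}\ge\frac12\ln(2H+1)\ge\frac12\ln\min\{q,n\},
\]
which proves (b).

\emph{Step 4: A necklace of growth $g$.}
Let $J=\lfloor(\kappa-3)/5\rfloor$. If $J\le0$, the bound in (c) is negative and a complete graph will do. So let $J\ge1$.
Starting from $k_0=1$, define
\[
b_j=4k_j,\qquad\theta_j=\frac{g(2b_j)}{b_j}\ge1,\qquad
k_{j+1}=\text{the least power of two that is at least }b_j\theta_j^2.
\]
We claim that $k_j\le\rho_{5j}$. If this holds for $j$, then $x=8k_j\le\rho_{5j+3}$, since each step of \eqref{iter} at least doubles. With $\hat g=2g$, monotonicity of $\hat g(x)/x$ gives
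$k_{j+1}\le\hat g(x)^2/x\le\hat g(\hat g(x))\le\rho_{5j+5}$.
This proves the claim, and so
\[
N:=4k_J\le\rho_{5J+2}\le\rho_{\kappa-1}<\min\{q,D\}.
\]

Let $\beta_l=g(2^{l+1})$, so that $\beta_l\ge2\beta_{l-1}$. Take the necklace with $N$ hubs and clique sizes
\[
|U_a|=\beta_0+\sum_{l\ge1:\ 2^l\text{ divides }a}(\beta_l-2\beta_{l-1}),\qquad a=1,\ldots,N.
\]
Its diameter is at most $N/2+2\le N<D$.
An arc of $2^l\le N$ hubs contains $2^{l-l'}$ multiples of $2^{l'}$ for each $l'\le l$. By telescoping, its cliques contain at least $\beta_l$ agents.

Given $k\ge1$, take the least $l\ge0$ with $2^{l+1}\ge k$. Every ball of radius $k$ contains $\min\{2^l,N\}$ consecutive cliques. For $k\le2$ this is the clique of its center. For $k\ge3$ the ball contains $\min\{2k-3,N\}$ consecutive cliques, and $2k-3\ge k>2^l$.
Since $\beta_l\ge g(k)$, the necklace has growth $g$.

For $0\le j<J$, let $W_j$ be the union of the cliques $U_a$ with $a$ not divisible by $2b_j$. These sets increase with $j$. In their cliques only terms with $2^l\le b_j$ occur, so the same telescoping gives
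\begin{equation}\label{density}
|W_j|\le\theta_jN.
\end{equation}
Let $\mathcal E_j$ be the event that a uniformly placed arc $I$ of $b_j$ hubs has $U_I\subseteq W_j$. Since $2b_j$ divides $N$, it has probability $1/2$.

Consider any exact algorithm on this necklace, and apply Lemma~\ref{lin} with $H=N=4k_J$.

\emph{Step 5: The total amount stored.}
Let $s$ be uniform on $\{k_J,\ldots,2k_J-1\}$. For $j<J$ and a uniformly placed arc $I$ of $b_j$ hubs, put
\[
S_j=\dim\big(X^0_{U_I}\mid Y^{\le k_j}\big)-\dim\big(X^0_{U_I}\mid Y^{\le k_{j+1}}\big),
\qquad \alpha_j=\frac1{b_j}\Ex[S_j\mathbf 1_{\mathcal E_j}]\ge0.
\]
For $l\le j$, the event $\mathcal E_l$ implies $U_I\cap W_j=U_I$. Hence
$\alpha_l\le E_{W_j}(b_l,k_l)-E_{W_j}(b_l,k_{l+1})$.
By \eqref{store} and \eqref{density}, these inequalities sum to $\alpha_0+\cdots+\alpha_j\le\bar m\theta_j$.
Thus $\theta_j\ge\max\{1,x/\bar m\}$ for all $x\le\alpha_0+\cdots+\alpha_j$, and
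\begin{equation}\label{stored}
\sum_{j<J}\frac{\alpha_j}{\theta_j^2}\le\int_0^\infty\frac{dx}{\max\{1,x/\bar m\}^2}=2\bar m.
\end{equation}

\emph{Step 6: The total amount imported.}
For $2\le b<N$ and $1\le L,k\le k_J$, define
\[
\bar R(b,L,k)=\Ex\,R_{t-\ell}(U_I,\ell,k).
\]
Here $I$ is an arc of $b$ hubs, $t\in\{k_J,\ldots,3k_J-1\}$ and $\ell\in\{1,\ldots,L\}$, all uniform and independent. All indices are in the range of Lemma~\ref{lin}.
Only the two end hubs of $I$ have neighbors outside $U_I$. By (P2), only they contribute to $R$, so $0\le\bar R\le2\bar m$.

The function $\bar R$ is nonincreasing in $k$ by definition, and in $L$ by (P3). We show that it is also nonincreasing in $b$.
Fix $s,\ell,k$, and write $C_I=X_{U_I}^{<\ell}\cup Y^{<\ell+k}$. For an arc with first hub $a$ and last hub $a'$,
\begin{equation}\label{split}
R_s(U_I,\ell,k)=\dim(X_a^\ell\mid C_I)+\dim(X_{a'}^\ell\mid X_a^\ell,C_I).
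\end{equation}
Let $I$ have more than $b$ hubs, and let $I'$ and $I''$ consist of its first and last $b$ hubs.
The first term of \eqref{split} is at most the first term for $I'$, because $C_{I'}\subseteq C_I$.
The first hub $a''$ of $I''$ is interior to $I$, so $X_{a''}^\ell\subseteq\spn C_I$ by (P2). Hence the second term is at most the second term for $I''$.
Both $I'$ and $I''$ are uniformly placed when $I$ is, so averaging proves the assertion.

Put
\[
\Delta_j=\bar R(b_j,k_{j+1},k_j)-\bar R(b_j,k_{j+1},k_{j+1}),\qquad 0\le j<J.
\]
By monotonicity in $b$ and $L$, the first term of $\Delta_{j+1}$ is at most the term subtracted in $\Delta_j$. Therefore
\begin{equation}\label{imported}
\sum_{j<J}\Delta_j\le2\bar m.
\end{equation}

\emph{Step 7: What is not stored must be imported.}
Fix $j<J$, and write $k=k_j$ and $L=k_{j+1}$. Fix also $s\in\{k_J,\ldots,2k_J-1\}$ and an arc $I$ of $b_j$ hubs, and write $U=U_I$. Let
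\[
\epsilon(\ell,T)=\dim\big(Y^T\mid X_U^{\le\ell},Y^{<T}\big),
\]
which is nonincreasing in $\ell$.
The set $U$ contains a ball of radius $k$ about a central hub. By \eqref{cone}, $\epsilon(T-k,T)=0$ for $k<T\le L$.
By \eqref{sym},
\[
R_s(U,\ell,k')-R_s(U,\ell,k'+1)=\epsilon(\ell-1,\ell+k')-\epsilon(\ell,\ell+k')\ge0.
\]
Sum over $1\le\ell\le L$ and $k\le k'<L$, and on the right keep only the terms with $T=\ell+k'\le L$.
For each such $T$, the index $\ell$ runs from $1$ to $T-k$, and the sum telescopes to $\epsilon(0,T)$. Hence
\begin{equation}\label{alt}
\sum_{\ell=1}^L\big[R_s(U,\ell,k)-R_s(U,\ell,L)\big]\ \ge\ \sum_{T=k+1}^L\epsilon(0,T)\ =\ L-k-S_j.
\end{equation}
The equality follows from the chain rule, \eqref{sym} and the independence of the $Y^T$.

The number $\Delta_j$ is an average of nonnegative terms over arcs and over $2k_JL$ pairs $(t,\ell)$.
These pairs include $(s+\ell,\ell)$ for all $k_J\le s<2k_J$ and $1\le\ell\le L$.
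Keep only those pairs, and only the arcs in $\mathcal E_j$. Since $L\ge b_j\theta_j^2\ge2k$, inequality \eqref{alt} gives
\[
\Delta_j\ge\frac1{2L}\Ex\big[(L-k-S_j)\mathbf 1_{\mathcal E_j}\big]
\ge\frac18-\frac{b_j\alpha_j}{2L}\ge\frac18-\frac{\alpha_j}{2\theta_j^2}.
\]
Summing over $j$ and using \eqref{stored} and \eqref{imported}, we get $2\bar m\ge J/8-\bar m$.
Thus $m+1\ge J/24\ge(\kappa-7)/120$, which proves (c).
\done

\begin{remark}
For the pendulum of Remark~\ref{pend}, the least order on a ring of $n$ agents is $\Theta(\log n)$ in both settings.
The ideal sliding-mode filter of \cite{chen12} is exact for these references with one filter state per agent. So the restriction on the switching rate cannot be dropped, and that filter cannot be smoothed or sampled in a way that keeps both exactness and bounded order.
The lower bounds make no claim about fractional-power feedback or unbounded gains.
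\end{remark}

\subsection{Discussion}

The logarithmic upper bound does not need bidirectional or balanced links. In a directed graph, the laws of an agent depend on its own variables and those of its in-neighbors.

\begin{theorem}\label{dir}
Let Assumption~\ref{as} hold. In both settings, every fixed and known strongly connected directed graph of diameter at most $D$ admits an exact algorithm without switching, of order at most $\mathfrak p(4\log_2\min\{q,D\}+10)$. Agent $i$ uses $w_i$, and the errors decay exponentially from every initial state.
On the directed ring of $n\ge3$ agents, every exact algorithm has order at least $\frac12\ln\min\{q,n\}-1$.
\end{theorem}

\emph{Proof}:
An algorithm on the directed ring is also one on the undirected ring, so the lower bound follows from Theorem~\ref{main}(b).

For the upper bound, let $\mathfrak p=1$, $J=\lfloor\log_2\min\{q,D\}\rfloor+1$ and $\psi_j=\sigma^{2^{j+1}}y$.
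Using \eqref{collect} on a tree directed toward an agent $o$, supply $o$ with $\psi_0,\ldots,\psi_J$. This takes $J+1$ registers per agent.
Next take a shortest-path tree directed away from $o$. We design registers on the path $0\to1\to2\to\cdots$, and each agent at depth $l$ copies the design of node $l$, reading from its parent.
We arrange, for $j=J,\ldots,0$, that every node divisible by $2^j$ carries $\psi_j$.

Consider $j=J$, and let $b=2^J$. If $q\ge D$, then $b>D$ and only $o$ is concerned.
Otherwise $b>q$. One register per node gives node $l$ the signal $\sigma^{-l}\psi_J$.
In each block $l_0+1,\ldots,l_0+b$ with $l_0$ divisible by $b$, node $l_0+l$ passes this signal through a register with pole $\lambda_l$. In a third register, it adds a multiple of the result to a running sum that is passed along the block.
By partial fractions, the last node can thus carry $\sigma^{-l_0-b-1}(p/d_b)\psi_J$ for any $p$ of degree less than $b$.
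The choice $p\equiv\sigma^{l_0+b+1}d_b\pmod\chi$ gives $\psi_J$.

To pass from $j+1$ to $j$, start two chains of $2^{j+1}$ registers after each node divisible by $2^{j+1}$, both fed by its copy of $\psi_{j+1}$. One chain has two registers per node and the other has one.
They end at the next two multiples of $2^j$, where they carry $\psi_j$. This costs at most three registers per node.

Finally $\psi_0=\sigma^2y$, and we finish as in \eqref{input}. The order is at most $(J+1)+3+3J+2=4J+6$.
\done

\begin{remark}
Theorem~\ref{main}(c) concerns the worst graph of a given growth, and particular graphs can be easier.
On the square grid of side $2^k-1$, the H-tree used in clock routing joins the center to all points with two odd coordinates by paths of a common length $l$.
Collect $\sigma^{l+4}y$ at the center by \eqref{collect} and pass it down this tree, so that the leaves carry $\sigma^4y$. Every agent is within distance two of a leaf, so two more registers per agent deliver $\sigma^2y$ everywhere.
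The order is at most $6\mathfrak p$, for every $k$ and every $q$.
\end{remark}

\begin{remark}
When $q>n$, the design in Step 2 rests on an identity of transfer functions and does not use $\chi$.
Run with $\kappa=g^*(D)$, it therefore also tracks unbounded smooth references, provided each agent can evaluate the last term of \eqref{collect}.
Unlike the algorithm of \cite{source}, however, our designs require knowledge of the dynamics and the graph. Their coefficients can be large, and we prove no bound on their sensitivity to noise or model error. The constants in Theorem~\ref{main} are not optimized.
\end{remark}

\section{CONCLUSIONS}

For known smooth generators satisfying Assumption~\ref{as}, we found the worst-case order of exact average tracking over each growth class of fixed undirected graphs, up to a factor that depends only on the dimension of the references.
The result covers algorithms that switch among finitely many smooth laws, at a bounded rate or at sampling instants.
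For such algorithms, a linear model of the references is necessary and sufficient for an order independent of the network, and that model can be shared among the agents at logarithmic cost.
The optimal order on each individual graph, and the cost of requiring identical filters that do not know the graph, remain open.

\end{document}
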